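# The Critical Ensemble Width of Black-Box Nonlinear Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (TD) methods such as $\mathrm{GQ}(\sigma,\lambda)$ duplicate the weights in order to reach the TD fixed point of a linear approximator. We ask how much duplication is needed for a smooth nonlinear approximator that is accessed by local queries. The learner may return a convex combination of $m$ copies, which must be an approximate fixed point in both the copies and the mixing weights.

Fix any ergodic finite MDP with $N\ge3$ state-action pairs. If the key matrix of the TD update is self-adjoint, one copy is known to suffice. In every other case we prove that, at some problem-dependent accuracy and for worst-case approximators, $N-2$ copies require exponentially many queries in the number of parameters. With $N$ copies, a dimension-free number of queries suffices. For a deterministic target policy and at least two actions, the hard case contains every $(\sigma,\lambda)\ne(1,1)$.

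We also determine the trade-off between width and accuracy for on-policy $\mathrm{TD}(\lambda)$ with fixed $\gamma$ and $\lambda<1$, up to a logarithm. Polynomially many queries give residual $18/m$, while on some chain a residual below $c\gamma(1-\lambda)/(m\log(m+1))$ is exponentially hard. Our upper bounds count queries and use exact expected updates.

**Keywords:** Reinforcement Learning, Off-Policy Learning, Nonlinear Function Approximation, Query Complexity

## 1. Introduction

Zhao and Yang [1] combine $\mathrm Q(\sigma,\lambda)$ with the weight-duplication trick of gradient TD learning [2] [3]. Their goal is to reach the TD fixed point under linear function approximation. They leave the nonlinear case open and suggest target networks or compatible gradients as possible tools.

In the nonlinear case, TD can diverge even on-policy [4]. Nonlinear gradient TD [5] converges to stationary points of a projected Bellman error, and these need not be TD fixed points. Stronger guarantees use a reversible or nearly reversible chain [6] [7], an overparameterized or mean-field network [7]-[9], or a convex range together with near-global regression [10].

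Several of these results rely on width. Supervised learning needs none, because gradient descent finds an approximate stationary point of any bounded smooth loss. This raises a basic question: does bootstrapping make width necessary, and if so, how much?

### Our Main Works

We study ensembles of $m$ copies of a smooth black-box approximator on a compact convex parameter set. The algorithm knows the MDP and may keep any auxiliary weights or target networks. Only the width $m$ of its output is restricted.

Theorem 1 locates the critical width of every ergodic MDP with $N\ge3$ state-action pairs to within one. It equals $1$ if the key matrix is self-adjoint. Otherwise it is $N-1$ or $N$. Thus a method that reaches every accuracy efficiently, for every smooth approximator, needs about one copy for each entry of the lookup table.

The accuracy in that lower bound depends on the MDP and is not explicit. Theorems 2 and 3 give explicit rates for on-policy $\mathrm{TD}(\lambda)$ with fixed $\gamma$ and $\lambda<1$. In the worst case over chains, the critical width for accuracy $\epsilon$ lies between the orders $1/(\epsilon\log(1/\epsilon))$ and $1/\epsilon$.

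Our lower bounds start from the hidden path of Hirsch, Papadimitriou and Vavasis [11]. See [12] for a Euclidean version and [13] for a recent query lower bound in min-max optimization. Two difficulties are specific to our setting. The non-gradient part of the update is prescribed by the MDP, and the copies can cancel each other's forces.

We handle the second difficulty by removing the fixed points of width $1,2,\dots,N-2$ in turn. This is related in spirit to the displacement of non-Lagrangian submanifolds [14]. We know of no earlier result that locates a critical width for TD learning.

## 2. Preliminary

### 2.1. Off-Policy Evaluation

Consider a finite MDP with transition probabilities $p^a_{ss'}$, discount $\gamma\in(0,1)$ and $N=|\mathcal S||\mathcal A|$. The target policy is $\pi$, its action-value function is $q$, and the behavior policy is $\mu$.

**Assumption 1 (Ergodicity).** *The chain of state-action pairs under $\mu$ has a unique stationary distribution $\xi$, and $\xi>0$.*

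Let $E=\mathbb R^{\mathcal S\times\mathcal A}$, with inner product $\langle x,y\rangle=\sum\xi(s,a)x(s,a)y(s,a)$. Norms and adjoints on $E$ refer to this inner product. Parameter spaces carry the Euclidean norm.

### 2.2. The Key Matrix of $\mathrm Q(\sigma,\lambda)$

For $\sigma,\lambda\in[0,1]$, the trace coefficient of [1] is $(1-\sigma)\pi+\sigma\pi/\mu$. Define two matrices indexed by $(s,a)$ and $(s',a')$:

$$P_\pi=\big[p^a_{ss'}\pi(a'|s')\big],\qquad P_\sigma=\big[p^a_{ss'}\pi(a'|s')\big(\sigma+(1-\sigma)\mu(a'|s')\big)\big].$$

For an estimate $V\in E$, the expected $\lambda$-return minus $V$ equals

$$\delta(V)=K(q-V),\qquad K=(I-\gamma\lambda P_\sigma)^{-1}(I-\gamma P_\pi).\tag{1}$$

Equation (12) of [1] uses a convex combination of two resolvents instead. We use (1), which is the expectation of the stated return. The *key matrix* $K$ is invertible, and $K\mathbf 1\ge(1-\gamma)\mathbf 1$. We write $L=\max\{1,\|K\|\}$.

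### 2.3. Nonlinear Function Approximation

An approximator is a map $\theta\mapsto Q_\theta\in E$ on a compact convex set $\Theta\subset\mathbb R^p$.

**Assumption 2 (Regularity).** *The map $Q$ is twice continuously differentiable. For all $\theta,s,a$, the quantities $|Q_\theta(s,a)-q(s,a)|$, $\|\nabla Q_\theta(s,a)\|$ and $\|\nabla^2Q_\theta(s,a)\|_{\rm op}$ are at most $1$.*

When TD errors are computed from $V$, the expected update of $\theta$ is

$$g(\theta,V)=\nabla_\theta\langle\delta(V),Q_\theta\rangle .$$

We call $\langle\delta(V),Q_\theta\rangle$ the *score* of $\theta$.

An *ensemble of width $m$* has members $\theta_1,\dots,\theta_m\in\Theta$ and a probability vector $w$. It predicts $V=\sum_iw_iQ_{\theta_i}$. Its *residual* is defined by

$$\mathrm{Res}^2=\sum_iw_i\Big(\big\|\Pi_\Theta\big(\theta_i+g(\theta_i,V)\big)-\theta_i\big\|^2+\langle\delta(V),Q_{\theta_i}-V\rangle^2\Big),\tag{2}$$

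where $\Pi_\Theta$ is the projection onto $\Theta$. The first term measures the TD update of a member, and the second measures that of its weight.

An *$\epsilon$-fixed point* is an ensemble with $\mathrm{Res}\le\epsilon$. For $m=1$ this is the usual projected TD condition. By Brouwer's theorem, an exact fixed point of width one always exists.

### 2.4. The Query Model

An algorithm knows the MDP, the policies and $\Theta$. A query at $\theta$ returns $Q_\theta$ and all its derivatives at $\theta$. Our upper bounds use only first derivatives.

A task is *$c$-hard in dimension $p$* if there are a set $\Theta\subset\mathbb R^p$ and a random regular approximator on it for which every randomized algorithm with at most $e^{cp}$ queries succeeds with probability at most $e^{-cp}$.

## 3. Hiding a TD Fixed Point

### 3.1. A Hidden Path

Both lower bounds use the following construction.

**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge C$, and let $\mathbb B\subset\mathbb R^p$ be the centered ball of radius $5$. There are random smooth functions $u:\mathbb B\to\mathbb R$ and $A:\mathbb B\to[0,1]$, a smooth function $\psi$ defined near the support of $A$, and a set of terminal points, such that:*

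1. *$|u|$ and the first two derivatives of $u,A,\psi$ are bounded by $C$. If $\|\theta\|\ge4$, then $u=-\|\theta\|^2/2$ and $A=0$.*
2. *Every non-terminal point is steep or flat. At a steep point, $\|\nabla u\|\ge c$. At a flat point, $A=1$, $\nabla A=0$, $\|\nabla\psi\|\ge c$ and $\nabla u\cdot\nabla\psi\ge0$.*
3. *An algorithm making at most $e^{cp}$ queries to $(u,A,\psi)$ queries a terminal point with probability at most $e^{-cp}$.*

*Proof.* See **Appendix A**. □

### 3.2. The Effect of More Copies

Fix a small absolute constant $c_1>0$ and put

$$H=(u,h_1,h_2)=(u,\ c_1A\cos2\pi\psi,\ c_1A\sin2\pi\psi).$$

Inside trigonometric expressions, $\pi$ denotes the circle constant. By Lemma 1, the field

$$\nabla u+h_1\nabla h_2-h_2\nabla h_1=\nabla u+2\pi c_1^2A^2\nabla\psi\tag{3}$$

is nonzero at every non-terminal point and points inward on $\partial\mathbb B$.

The antisymmetric part of $K$ can produce the term $h_1\nabla h_2-h_2\nabla h_1$, which drives a single copy along the hidden path. However, two copies with opposite phases average $(h_1,h_2)$ to zero and remove this force. Theorems 1 and 2 determine how far such cancellation can be prevented.

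## 4. Ensemble $\mathrm Q(\sigma,\lambda)$

Let $\mathcal D$ be a finite dictionary of queried parameters. By Brouwer's theorem, there is an ensemble on $\mathcal D$ with

$$\langle\delta(V),Q_\theta-V\rangle\le0\qquad\text{for all }\theta\in\mathcal D.\tag{4}$$

Equality holds on the support of $w$. For each member, set

$$\theta_i^+=\Pi_\Theta\big(\theta_i+g(\theta_i,V)/L\big),\qquad\Delta_i=\|\theta_i^+-\theta_i\|.$$

Since $\|\delta(V)\|\le L$, the score has an $L$-Lipschitz gradient. The standard inequalities for a projected gradient step give

$$\langle\delta(V),Q_{\theta_i^+}-Q_{\theta_i}\rangle\ge\tfrac L2\Delta_i^2,\qquad\big\|\Pi_\Theta\big(\theta_i+g(\theta_i,V)\big)-\theta_i\big\|\le L\Delta_i.\tag{5}$$

For a multiset $I$ of indices, let $V_I$ and $\Delta_I^2$ be the averages of $Q_{\theta_i}$ and $\Delta_i^2$ over $I$. Define a seminorm on $E$ by

$$\|x\|_I^2=\frac1{|I|}\sum_{i\in I}\Big(\big\|\nabla\langle Kx,Q_{\theta_i}\rangle\big\|^2+\langle Kx,Q_{\theta_i}-q\rangle^2\Big).$$

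> **Algorithm 1.** Ensemble $\mathrm Q(\sigma,\lambda)$
>
> **Require:** a width $m$ and a dictionary $\mathcal D$ with one point.
>
> 1. Solve (4). If $\sum_iw_i\Delta_i^2<2/m^2$, go to line 3.
> 2. Choose a multiset $I$ of $m^2$ indices from the support of $w$ with $\Delta_I^2-\|V_I-V\|^2\ge1/m^2$. Query $\theta_i^+$ for $i\in I$, add these points to $\mathcal D$, and return to line 1.
> 3. Choose a multiset $I$ from the support of $w$, of size $2^Jm$ for some $J$, with $\Delta_I^2<2/m^2$ and $\|V_I-V\|\le1/(10m)$.
> 4. While $|I|>m$, split $I$ into halves $I',I''$ with $\|V_{I'}-V_I\|_I\le2\sqrt2L/|I|$. Replace $I$ by the half with the smaller average of $\Delta_i^2$.
>
> **Output:** the members indexed by $I$, with equal weights.

**Remark 1.** Lines 1-2 combine simplicial decomposition [15] with Maurey's sampling argument [16]. Line 4 is discrepancy halving, as in kernel thinning [17]. Independent subsampling would give an error bound of order $m^{-1/2}$. We obtain $m^{-1}$ because the error matters only in a seminorm of bounded trace.

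## 5. Complexity Analysis

### 5.1. Additional Assumption

Only Theorem 3 needs the next condition.

**Assumption 3 (Coercivity).** *For some $\kappa>0$, $\langle Kx,x\rangle\ge\kappa\|x\|^2$ for all $x\in E$.*

For on-policy $\mathrm{TD}(\lambda)$, meaning $\pi=\mu$ and $\sigma=1$, we have $\|I-K\|\le\gamma$ [4]. Hence $\kappa=1-\gamma$ is admissible and $L\le2$.

### 5.2. Main Results and Discussion

**Theorem 1 (Critical Width of a Fixed MDP).** *Fix an MDP with $N\ge3$, policies satisfying Assumption 1, and $\sigma,\lambda\in[0,1]$. Consider approximators satisfying Assumption 2, and $\epsilon\in(0,1)$. The constants below depend only on the fixed data.*

*(a) If $K$ is self-adjoint, then $O(\epsilon^{-2})$ queries find an $\epsilon$-fixed point of width one.*

*(b) If $K$ is not self-adjoint, there are $\epsilon_0,c>0$ such that finding an $\epsilon_0$-fixed point of width at most $N-2$ is $c$-hard in every sufficiently large dimension. The hard parameter sets have bounded diameter.*

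*(c) In all cases, $O(\epsilon^{-2N}+\epsilon^{-1}\operatorname{diam}\Theta)$ queries find an $\epsilon$-fixed point of width at most $N$.*

*Proof.* See **Appendix B**. □

Part (a) follows from Ollivier's observation [6] and is included for comparison. Part (b) is the main result.

**Remark 2 (The Hard Values of $\sigma$ and $\lambda$).** We have

$$I-K=\gamma(I-\gamma\lambda P_\sigma)^{-1}(P_\pi-\lambda P_\sigma).$$

This matrix vanishes at $\sigma=\lambda=1$. If $|\mathcal A|\ge2$ and $(\sigma,\lambda)\ne(1,1)$, it is nonnegative and has positive row sums. Its column $(s,a)$ vanishes whenever $\pi(a|s)=0$, and then $K$ is not self-adjoint.

So for a deterministic target policy, part (b) covers the entire $(\sigma,\lambda)$ square except one corner. On the continuing seven-state, two-action Baird MDP, twelve copies are not enough. For on-policy $\mathrm{TD}(\lambda)$ with $\lambda<1$, the identity $\gamma P_\pi=(I-\lambda K)^{-1}(I-K)$ shows that (b) applies exactly when the state-action chain is irreversible.

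**Remark 3 (Gradient TD).** Project $\delta(V)$ onto the span of the partial derivatives of the members and the vectors $Q_{\theta_i}-V$. The squared norm of this projection is the projected Bellman error of the ensemble, and it is at least $\mathrm{Res}^2/5$. Our lower bounds therefore also apply to making the objective of nonlinear gradient TD small.

**Theorem 2 (Explicit Lower Bound).** *There are absolute constants $c,C>0$ with the following property. For every $m\ge1$ there is an ergodic single-action MDP with $8m$ states such that, for all $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\sigma\in[0,1]$, finding an ensemble of width at most $m$ with*

$$\mathrm{Res}\le\frac{c\,\gamma(1-\lambda)}{m\log(m+1)}$$

*is $c$-hard in every dimension $p\ge C\log(m+1)$. This remains true if the second term of (2) is omitted.*

*Proof.* See **Appendix C**. □

**Theorem 3 (Guarantee for Algorithm 1).** *Under Assumptions 1-3, let $b=\frac2\pi\arcsin(\kappa/L)$. Algorithm 1 makes at most*

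$$1+m^2\left(\frac{64eLm^2}{\kappa b}\right)^{1/b}$$

*queries and returns an equally weighted ensemble of width $m$ with $\mathrm{Res}\le9L/m$. For on-policy $\mathrm{TD}(\lambda)$, $\mathrm{Res}\le18/m$.*

*Proof.* See **Appendix D**. □

The query bound depends on neither $N$ nor $p$. For fixed $\gamma$ and $\lambda<1$, Theorems 2 and 3 differ by a factor of order $\log(m+1)$ in the residual. Within this window, the worst-case query complexity changes from polynomial in $m$ to exponential in $p$.

## 6. Conclusion

For black-box smooth approximators, any asymmetry in the key matrix raises the width needed for efficient convergence from one to essentially the number of state-action pairs. Target networks and gradient corrections cannot remove this requirement. At a prescribed accuracy $\epsilon$, on-policy learning needs worst-case width $1/\epsilon$, up to a logarithm and constants depending on $\gamma$ and $\lambda<1$.

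We have not settled the width $N-1$ or removed the logarithm. Our hard approximators are specially constructed, so the lower bounds make no claim about a particular neural architecture. Our upper bounds do not address arithmetic cost or sample complexity.

## Appendix

### A. Proof of Lemma 1

All cutoff functions below are built from $e^{-1/x}$ by the usual piecewise rational formulas.

**Step 1: The Curve.** Let $d=\lfloor p/6\rfloor$ and $n=\lfloor e^{d/800}\rfloor$. Choose six disjoint blocks of $d$ coordinates. Draw independent vectors $z_0,\dots,z_{n-1}$, with $z_i$ uniform on $\{\pm d^{-1/2}\}^d$ in block $i\bmod6$. Any six consecutive vectors are orthonormal.

Call the sequence *admissible* if $|z_i\cdot z_j|\le1/6$ for all $i\ne j$. By Hoeffding's inequality, this fails with probability at most $n^2e^{-d/72}$. We define the functions for admissible sequences.

Let $\varrho(t)=\exp(-1/t-1/(3-t))$ on $(0,3)$ and $\varrho=0$ elsewhere. Let $R$ be smooth and nondecreasing, with $R(t)=t$ for $t\le1$ and $R(t)=2$ for $t\ge2$. Define

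$$\Gamma(t)=tz_0\quad(-3\le t\le1),\qquad\Gamma(t)=R(t)\frac{\sum_i\varrho(t-i)z_i}{\|\sum_i\varrho(t-i)z_i\|}\quad(1\le t\le n).$$

The curve is smooth, $\|\Gamma\|\le3$, and its first three derivatives are bounded by an absolute constant. We claim that, for an absolute $c_0>0$,

$$\|\Gamma(t)-\Gamma(t')\|\ge c_0\min\{|t-t'|,1\}.\tag{6}$$

Suppose first that $|t-t'|\le3$ or $t,t'\le3$. At most six consecutive vectors are involved, so up to an isometry both points lie on one fixed compact arc. For $t>1$, two consecutive coefficients are positive, and their ratio has nonzero derivative because $(\log\varrho)''<0$. Hence the arc is regular and injective, and compactness gives (6).

In the remaining case, the two points involve disjoint sets of at most three vectors. Their directions have inner product at most $1/2$ in absolute value, and one point has norm $2$. Their distance is then at least $\sqrt3$.

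**Step 2: The Tube.** Let $r(\theta)$ be the distance from $\theta$ to the curve. Fix a sufficiently small absolute $r_0\le1/100$, and suppose $r(\theta)<5r_0$.

By (6), all $t$ with $\|\theta-\Gamma(t)\|<5r_0$ lie in an interval of length $10r_0/c_0$. On this interval the second derivative of $\frac12\|\theta-\Gamma(t)\|^2$ is at least $c_0^2/2$. So the nearest parameter $t(\theta)$ is unique.

On the tube $\mathcal U=\{r<5r_0,\ -3<t<n\}$, put $y=\theta-\Gamma(t)$. The implicit function theorem gives

$$y\perp\Gamma',\qquad\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-y\cdot\Gamma''},\qquad\nabla\tfrac12r^2=y.$$

Thus $t$ and $r^2$ have uniformly bounded first and second derivatives, and $\|\nabla t\|$ is bounded below.

**Step 3: The Functions.** Choose smooth nonnegative profiles as follows.

- $\chi$ is nondecreasing, equals $0$ for $t\le-2$, and equals $1$ for $t\ge-1$.
- $D$ is nondecreasing, vanishes for $t\le-2$, and is constant for $t\ge3$. Also $D'\|\nabla t\|\ge3$ for $-1\le t\le2$.
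- $U$ is nonincreasing, is constant near $0$, and vanishes for $r\ge3r_0$. Also $U'\le-3$ on $[r_0,2r_0]$.
- $A_+\le1$ is nonincreasing, equals $1$ on $[0,r_0]$, and vanishes for $r\ge1.4r_0$.
- $A_-\le1$ equals $1$ on $[2r_0,3r_0]$ and vanishes outside $(1.6r_0,4r_0)$.

On $\mathcal U$, define

$$u=-\tfrac12\|\theta\|^2+\big(1-\chi(t-n)\big)\big(D(t)A_+(r)+\chi(t)U(r)\big),$$

$$A=\big(1-\chi(t-n)\big)\chi(t-2)\big(A_+(r)+A_-(r)\big).$$

Let $\psi=t$ where $r<1.5r_0$ and $\psi=-t$ where $r>1.5r_0$. Outside $\mathcal U$, put $u=-\|\theta\|^2/2$ and $A=0$. Property 1 follows from Step 2.

The terminal points are the points of $\mathcal U$ with $t>n-3$. Points outside $\mathcal U$ have $\|\theta\|\ge5r_0$, so they are steep. At a non-terminal point of $\mathcal U$, put $\tau=\Gamma'/\|\Gamma'\|$. The tangential and radial derivatives of $u$ are

$$\nabla u\cdot\tau=-\Gamma\cdot\tau+(D'A_++\chi'U)\|\nabla t\|,\qquad\nabla u\cdot\frac yr=-\Gamma\cdot\frac yr-r+DA_+'+\chi U'.$$

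Note that $\Gamma\perp y$ for $t\le1$, that $\Gamma\cdot\tau\ge0$ for $t\ge0$, and that $\Gamma\cdot\tau=0$ for $t\ge2$. Property 2 now follows case by case.

| Region | Estimate | Type |
|---|---|---|
| $t\le1,\ r\le r_0$ | tangential derivative $\ge1$ | steep |
| $t\le1,\ r\ge r_0$ | radial derivative $\le-r_0$ | steep |
| $t\ge1,\ r\le r_0$ | tangential derivative $\ge0$ | flat |
| $t\ge1,\ r_0\le r\le2r_0$ | radial derivative $\le-1$ | steep |
| $t\ge1,\ 2r_0\le r\le3r_0$ | tangential derivative $\le0$ | flat |
| $t\ge1,\ r\ge3r_0$ | $\nabla u=-\theta$, of norm at least $3r_0$ | steep |

**Step 4: Hiding.** We use the standard argument for random chains, as in [18].

If $\theta$ is within $5r_0$ of $\Gamma(t)$ with $t\ge1$, then $\theta\cdot z_i\ge1/\sqrt3-5r_0>1/2$ for some $i>t-3$. So suppose that $\theta\cdot z_i\le1/2$ for all $i\ge k$. Then the answer at $\theta$ is determined by $z_0,\dots,z_{k+1}$, and $\theta$ is non-terminal if $k\le n-5$.

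Simulate the algorithm, answering its query $\theta_j$, $j=0,1,\dots$, as if this condition held with $k=2j$. Use an arbitrary answer if no admissible sequence is consistent with it. In the simulation, $\theta_j$ is independent of every $z_i$ with $i\ge2j$. Hence $\theta_j\cdot z_i>1/2$ has probability at most $e^{-d/200}$ for each such $i$.

By a union bound, except with probability $2n^2e^{-d/200}\le2e^{-d/400}$, the sequence is admissible and the first $n/3$ real queries equal the simulated ones and are non-terminal. Conditioning on admissibility gives property 3. □

### B. Proof of Theorem 1

**Part (a).** If $K$ is self-adjoint, then $g(\theta,Q_\theta)$ is the negative gradient of $\frac12\langle K(Q_\theta-q),Q_\theta-q\rangle$. This function is bounded and has a $2L$-Lipschitz gradient. Projected gradient descent gives the claim.

**Part (c).** Solve (4). If a member in the support has $L\Delta_i>\epsilon$, add $\theta_i^+$ to the dictionary and repeat.

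By (4) and (5), the new score exceeds every old score by $\epsilon^2/(2L)$. So the new value is at distance at least $\epsilon^2/(2L^2)$ from all old values. All values lie in a unit ball of $E$, so the process stops after $O(\epsilon^{-2N})$ queries.

If $\delta(V)\ne0$, the values in the support lie in a hyperplane. Carathéodory's theorem then represents $V$ with $N$ of them, and $\mathrm{Res}\le\epsilon$.

If $\delta(V)=0$, then $q$ is a convex combination of $N+1$ dictionary values. Join their parameters by a polygonal path. Fenchel's theorem [22] states that every point in the convex hull of a compact connected subset of $\mathbb R^N$ is a convex combination of $N$ of its points. Querying an $\epsilon/(3L)$-net of the path therefore gives an ensemble of width $N$ with $\|\delta\|\le\epsilon/3$. Its residual is at most $\sqrt5\|\delta\|\le\epsilon$.

**Part (b).** We use two standard tools.

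First, "definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$ [19] [20]. It contains the polynomials, $\exp$ and the restricted analytic functions, and it is closed under first-order definitions. We use these facts:

- A definable set is a finite disjoint union of smooth manifolds, on which a given definable map can be made smooth.
- Definable selections exist.
- The frontier of a nonempty definable set has smaller dimension than the set.
- A discrete definable set is finite.

Second, we use parametric transversality [21]. If $(a,x)\mapsto f_a(x)$ is a smooth submersion, then $f_a$ is transverse to a given submanifold for almost every $a$.

**Step 1: A Finite Model.** Perform the construction of Appendix A with $n=10$ orthonormal vectors in $\mathbb R^{11}$. Let $\mathbb B_0$ be its ball and $X\subset\mathbb B_0$ its compact set of non-terminal points. In this model, $X$ and $H$ are definable.

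Every non-terminal point $\theta$ of an admissible instance has a counterpart in $X$ with the same value of $H$ and the same Gram matrix of $(\theta,\nabla u,\nabla h_1,\nabla h_2)$. Outside the tube, take the multiple of the eleventh basis vector with norm $\|\theta\|$. Inside the tube, shift the indices so that $t<4$. This is possible because the construction is periodic for $3\le t\le n-2$. Then map the relevant $z_i$ isometrically, and send the remaining component of $\theta$ to the eleventh direction.

Let $Y$ be the closed unit ball of $E$. Fix an open ball $O\subset E$ whose closure avoids $q$, and a cube $\mathcal C$ containing the range of $H$ in all instances. A *level-$k$ approximator* has the form

$$Q=F\big(y^1,H(\theta^1),\dots,y^k,H(\theta^k)\big)\qquad\text{on }\Theta_k=(Y\times\mathbb B_0)^k,$$

where $F$ is smooth and definable and maps $(Y\times\mathcal C)^k$ into $O$.

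Let $\mathbb S$ be the unit sphere of $E$, and let $\mathcal N(\theta)$ be the normal cone of $\Theta_k$ at $\theta$. The *front* of $Q$ is the compact definable set

$$\mathcal L=\big\{(Q_\theta,\nu):\ \theta\in(Y\times X)^k,\ \nu\in\mathbb S,\ \nabla\langle\nu,Q_\theta\rangle\in\mathcal N(\theta)\big\}.$$

Partition $\mathcal L$ into smooth manifolds that carry a smooth selection of $\theta$. The velocity of a two-sided curve in $\Theta_k$ is orthogonal to the normal cone. So on each piece, in coordinates $(v,\nu)$,

$$\langle\nu,dv\rangle=0.\tag{7}$$

This is the standard contact form on $E\times\mathbb S$, so each piece has dimension at most $N-1$. After removing frontiers and decomposing again, we may assume that the pieces of dimension $N-1$ are open in $\mathcal L$.

Write $\hat\delta(V)=\delta(V)/\|\delta(V)\|$. An *$m$-solution* of a subset of $O\times\mathbb S$ consists of points $(v_i,\nu_i)$ of that subset, $i=1,\dots,m$, and a probability vector $w$ such that

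$$\nu_i=\hat\delta(V),\qquad\langle\delta(V),v_i-V\rangle=0\quad\text{for all }i,\qquad V=\sum_iw_iv_i.\tag{8}$$

We prove by induction that, for every $m\le N-2$, some level-$m$ approximator has a front with no $m$-solution. At level $0$, take a constant in $O$. Now let $1\le m\le N-2$, and let $Q$ have level $m-1$ and a front $\mathcal L$ with no $(m-1)$-solution.

**Step 2: An Antisymmetric Plane.** Let $Z$ be the set of all tuples in $(O\times\mathbb S)^m$, together with positive weights, that satisfy (8). It is a smooth manifold, parametrized by $V$, $w$ and the vectors $d_i=v_i-V\in\delta(V)^\perp$ for $i\ge2$. Its dimension is $mN$ and its codimension is $mN-1$.

Let $\Omega(x,y)=\langle Kx,y\rangle-\langle Ky,x\rangle$, which is nonzero by hypothesis. At a point of $Z$, define

$$\mathcal T=\{x\in E:\ \langle\delta,x\rangle=0,\ \langle Kx,d_i\rangle=0\text{ for }2\le i\le m\}.$$

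We claim that the semialgebraic set $Z'\subset Z$ on which $\Omega|_{\mathcal T}=0$ has dimension less than $mN$.

For $\delta$ outside a proper algebraic set, both $\Omega|_{\delta^\perp}\ne0$ and $\langle\delta,K^{-1}\delta\rangle\ne0$. The first uses $N\ge3$, and the second uses $\langle K\mathbf 1,\mathbf 1\rangle>0$. For such $\delta$, the pairing $\langle Kx,d\rangle$ is nondegenerate on $\delta^\perp$. So the maps $\ell_i=\langle K\cdot,d_i\rangle$ range over all linear functionals on $\delta^\perp$.

Choose $x,y\in\delta^\perp$ with $\Omega(x,y)\ne0$. Since $m-1\le N-3$, there are $m-1$ independent functionals on $\delta^\perp$ that vanish at $x$ and $y$. Hence $\ell_2\wedge\dots\wedge\ell_m\wedge\Omega$ is a nonzero polynomial in the $d_i$. Wherever it does not vanish, $\Omega|_{\mathcal T}\ne0$. This proves the claim, and it is the only use of the bound $m\le N-2$.

**Step 3: General Position.** Fix a small $\eta_0>0$. For a polynomial map $\Phi$ that is $C^1$-close to the identity near $\overline O$, define

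$$T(v,\nu)=\Big(\Phi(v+\eta_0\nu),\ \operatorname{dir}\big(D\Phi(v+\eta_0\nu)^{-*}\nu\big)\Big).$$

Here $\operatorname{dir}$ denotes normalization and $-*$ denotes the inverse adjoint. The map $T$ is an embedding and preserves (7).

By compactness, $T\mathcal L$ has no $(m-1)$-solution when $T$ is close to the identity. Every $m$-solution of $T\mathcal L$ then has positive weights and distinct points $v_i$. We choose $\Phi$ so that the following hold.

- **(P1)** There are finitely many $m$-solutions. Their members lie on pieces of dimension $N-1$, and the corresponding intersections with $Z$ are transverse.
- **(P2)** At each solution, $\Omega|_{\mathcal T}\ne0$.
- **(P3)** Two solutions that share a member $(v,\nu)$ are equal up to ordering.
- **(P4)** Near each member, $T\mathcal L$ is the graph $v=x_i(\nu)$ of a smooth map on an open subset of $\mathbb S$.

Polynomials of degree $2m+1$ can prescribe arbitrary first jets at $m+1$ distinct points. Hence the $T$-images of up to $m+1$ points with distinct values of $v+\eta_0\nu$ depend submersively on $\Phi$.

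A product of $m$ pieces and the open simplex has dimension at most $m(N-1)+m-1=mN-1$. This equals the codimension of $Z$. Transversality to $Z$, and to the pieces of $Z'$, gives (P1) and (P2) for almost every $\Phi$.

For (P3), append a further distinct point $(v,\nu)$ with $\nu=\hat\delta(V)$ and $\langle\nu,v-V\rangle=0$. This adds $N$ equations and at most $N-1$ variables, so almost every $\Phi$ admits no such configuration. Two solutions that share a member have the same hyperplane, and therefore the same members. If their weights differed, the whole segment between the two weight vectors would consist of solutions. This contradicts (P1).

For (P4), choose $e\in E$ that is not orthogonal to the normal of any solution. Choose a polynomial $f$ that agrees with $\frac12\|v-v_i\|^2$ to second order at every point $v_i$ of every solution. Compose $\Phi$ with $v\mapsto v+\alpha f(v)e$.

This composition fixes each solution. For small $\alpha$ it creates no others, by compactness and transversality, so (P1)-(P3) persist. On the tangent space of a piece at a member, it acts by

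$$(\dot v,\dot\nu)\mapsto\big(\dot v,\ \dot\nu-\alpha\langle e,\nu\rangle\dot v\big).$$

Write a basis of this tangent space as a pair of square matrices $(B_1,B_2)$, in orthonormal coordinates on $\nu^\perp$. Differentiating (7) shows that $B_1^\top B_2$ is symmetric. Therefore

$$(B_2-\mathrm iB_1)^*(B_2-\mathrm iB_1)=B_1^\top B_1+B_2^\top B_2\succ0.$$

So $\det(B_2-zB_1)$ is a nonzero polynomial in $z$. For all small $\alpha\ne0$, the projection to $\nu$ is thus a local diffeomorphism at every member. This gives (P4).

**Step 4: The Response of One Solution.** Fix a solution of $T\mathcal L$, and translate its first sheet by a small vector $G\in E$, so that $v_1=x_1(\nu)+G$. By (P1), equations (8) have a unique nearby solution. It is smooth in $G$, and we denote its data by $V(G)$ and $w(G)$.

Define a one-form on a neighborhood of $0\in E$ by

$$\omega=w_1(G)\,\langle\delta(V(G)),dG\rangle.$$

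Differentiate $V=\sum_iw_iv_i$ and pair the result with $\delta$. The terms with $dw_i$ cancel because the scores are equal. The terms with $dx_i$ vanish by (7). Hence

$$\omega=\langle\delta(V(G)),dV(G)\rangle.\tag{9}$$

The range of $DV(0)$ contains $\mathcal T$. To see this, take $\dot V\in\mathcal T$, and let $\dot x_i$ be the derivative of $x_i(\hat\delta(V))$ in the direction $\dot V$. Set

$$\dot w=0,\qquad\dot G=\Big(\dot V-\sum_iw_i\dot x_i\Big)\Big/w_1.$$

For $i\ge2$, the derivative of $\langle\delta(V),v_i-V\rangle$ is $-\langle K\dot V,d_i\rangle-\langle\delta,\dot V\rangle=0$. The condition for $i=1$ follows, since the weighted sum of these expressions vanishes. So the linearization of (8) holds, and uniqueness gives $DV(0)\dot G=\dot V$.

By (9), $d\omega$ is the pullback of $-\Omega$. By (P2), we can therefore choose $e_1,e_2$ with

$$\omega_0(e_1)=\omega_0(e_2)=0,\qquad d\omega_0(e_1,e_2)=2.$$

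Since $\omega_0=w_1\langle\delta,\cdot\rangle\ne0$, we can also choose $e_3$ with $\omega_0(e_3)=1$.

Expand $\omega_G=\omega_0+B(G,\cdot)+O(\|G\|^2)$, where $B$ is bilinear. With $x=h_1e_1+h_2e_2$, define

$$G_\eta(u,h_1,h_2)=\eta x+\eta^2\big(u-\tfrac12B(x,x)\big)e_3.$$

Substituting, and using $d\omega_0(x,y)=B(x,y)-B(y,x)$, we obtain uniformly on $\mathcal C$

$$G_\eta^*\omega=\eta^2\,(du+h_1\,dh_2-h_2\,dh_1)+O(\eta^3).\tag{10}$$

**Step 5: Removing All $m$-Solutions.** Index the unordered solutions by $j$. Choose a first member for each, and let $G_{j,\eta}$ be the map from Step 4.

By (P3), there are smooth definable cutoffs $\chi_j$ on $E\times E$ with two properties. Each $\chi_j$ equals $1$ near the $T$-preimage of the first member of solution $j$. It equals $0$ near the preimages of all other members of all solutions. Define

$$Q'(\theta,y,\theta')=\Phi(Q_\theta+\eta_0y)+\sum_j\chi_j(Q_\theta,y)\,G_{j,\eta}(H(\theta')),\qquad(y,\theta')\in Y\times\mathbb B_0.$$

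For small $\eta$ this is a level-$m$ approximator. We show that its front has no $m$-solution when $\eta$ is small enough.

Consider a point of its front with normal $\nu'$, and put $\zeta=D\Phi(Q_\theta+\eta_0y)^*\nu'$. The normal-cone conditions for $\theta$ and $y$ give

$$\big(Q_\theta,\operatorname{dir}(\zeta+O(\eta))\big)\in\mathcal L,\qquad y=\operatorname{dir}\big(\eta_0\zeta+O(\eta)\big).\tag{11}$$

Both error terms vanish wherever the cutoffs are locally constant.

Suppose that $m$-solutions exist along a sequence $\eta\to0$. Pass to a subsequence along which all parameters and weights converge. By (11), the limit is an $m$-solution $j$ of $T\mathcal L$, and each pair $(Q_\theta,y)$ converges to the $T$-preimage of the corresponding member.

Eventually, then, the cutoffs are locally constant at all $m$ members. Members $2,\dots,m$ lie exactly on their original sheets. Member $1$ lies on its sheet translated by $G=G_{j,\eta}(H(\theta'))$. By the uniqueness in Step 4, the prediction is $V(G)$.

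The normal-cone condition for the block $\theta'$ of member $1$ now says that $(G_{j,\eta}\circ H)^*\omega$ lies in the normal cone of $\mathbb B_0$. Divide by $\eta^2$, use (10), and pass to the limit. The field (3) then lies in the normal cone of $\mathbb B_0$ at some point of $X$. But this field is nonzero on $X$ and points inward on the boundary. This contradiction completes the induction.

**Step 6: Return to High Dimension.** Take $m=N-2$ and the map $F$ produced by the induction. Replace $F$ by $q+c'(F-q)$, with $c'>0$ small enough that Lemma 1 gives Assumption 2 for every admissible $H$. This rescaling preserves the zeros of the residual.

In the finite model, the residual is continuous on the compact set of width-$m$ ensembles with members in $(Y\times X)^m$. It has no zero there, because a zero would give an $m$-solution after replacing members of weight zero by copies of the others. So it exceeds some $\epsilon_0>0$.

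Now use the same $F$ with the random $H$ of Lemma 1 in dimension $\lfloor p/m\rfloor-N$, and fix any unused coordinates at zero. The parameter set is a product of $2m$ balls and has bounded diameter.

The residual depends on each hidden block only through the value of $H$ and the Gram matrix from Step 1. Thus every $\epsilon_0$-fixed point of width at most $m$ contains a terminal block. A query to $Q$ costs $m$ queries to $H$, and querying the output costs $m^2$ more. Property 3 of Lemma 1 completes the proof. □

### C. Proof of Theorem 2

**Step 1: The MDP.** The states are pairs $(k,\varphi)$ with $1\le k\le2m$ and $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$. Put

$$\ell_m=\sum_{k=1}^{2m}\frac1k,\qquad\xi(k,\varphi)=\frac1{4k\ell_m}.$$

With probability $1/2$ the phase $\varphi$ advances by $\pi/2$. Otherwise the state is redrawn from $\xi$. All rewards are zero, so $q=0$. There is one action, so $\sigma$ has no effect.

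On functions $\operatorname{Re}(a_ke^{\mathrm i\varphi})$, the matrix $K$ multiplies each $a_k$ by

$$z=\frac{1-\mathrm i\gamma/2}{1-\mathrm i\gamma\lambda/2},\qquad|z|\le2,\qquad\operatorname{Im}\bar z\ge\tfrac25\gamma(1-\lambda).$$

The function $\cos2\varphi$ is orthogonal to these. It is an eigenfunction of $K$ with eigenvalue in $[1,3/2]$.

**Step 2: The Approximator.** Take $u,A,\psi$ from Lemma 1, and an absolute constant $u_0\ge1+\sup u$. On $\Theta=\mathbb B$, define

$$Q_\theta(k,\varphi)=c_2\Big[(u-u_0)\cos2\varphi+\eta A\cos\Big(\frac{k\psi}{2m}+\varphi\Big)\Big],$$

where $\eta$ and $c_2$ are small absolute constants. This approximator is regular.

Consider an ensemble of width at most $m$ whose members are all non-terminal. Put $M_k=\sum_jw_jA(\theta_j)e^{\mathrm ik\psi(\theta_j)/(2m)}$. Up to an additive constant, the score equals

$$c_2^2\Big[\Lambda u-\frac{\eta^2A}{2\ell_m}\sum_{k=1}^{2m}\frac1k\operatorname{Re}\big(\bar z\,\overline{M_k}\,e^{\mathrm ik\psi/(2m)}\big)\Big],\tag{12}$$

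where $\Lambda$ depends on the ensemble and lies between $1$ and an absolute constant.

For small $c_2$ we have $\|g\|\le1$ everywhere, and $g=-c_2^2\Lambda\theta$ for $\|\theta\|\ge4$. So the projection in (2) is inactive. Writing $g_j=g(\theta_j,V)$, we get $\sum_jw_j\|g_j\|\le\mathrm{Res}$.

For small $\eta$, every steep member has $\|g_j\|$ bounded below by an absolute constant. The total weight $\varpi$ of the steep members therefore satisfies $\varpi\le C\,\mathrm{Res}$.

**Step 3: The Flat Members Cannot Cancel.** Let $M_k'$ be the part of $M_k$ that comes from the remaining members, all of which are flat. Then $|M_k-M_k'|\le\varpi$.

At each of these members, differentiate (12) in the direction $\nabla\psi/\|\nabla\psi\|^2$. The contribution of $u$ is nonnegative. Summing with the weights $w_j$ gives

$$C\,\mathrm{Res}\ge\frac1{2m\ell_m}\sum_{k=1}^{2m}\operatorname{Im}\big(\bar z\,\overline{M_k}M_k'\big)\ge\frac{\gamma(1-\lambda)}{5m\ell_m}\sum_{k=1}^{2m}|M_k'|^2-2\varpi.\tag{13}$$

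We now use a classical power-sum argument [23]. The Fejér kernel $\sum_{|k|<2m}(1-\frac{|k|}{2m})e^{\mathrm ikx}$ is nonnegative and equals $2m$ at $x=0$. Hence

$$\sum_{|k|<2m}\Big(1-\frac{|k|}{2m}\Big)|M_k'|^2\ge2m\sum_{j\text{ not steep}}w_j^2\ge2(1-\varpi)^2.$$

Since $M_0'=1-\varpi$, it follows that $\sum_{k=1}^{2m}|M_k'|^2\ge(1-\varpi)^2/2$.

If $\varpi\ge1/2$, the residual is at least an absolute constant. Otherwise (13) and $\varpi\le C\,\mathrm{Res}$ give $\mathrm{Res}\ge c'\gamma(1-\lambda)/(m\ell_m)$, with $c'>0$ absolute. Only the first term of (2) was used.

A smaller residual therefore requires a terminal member. Counting the output as $m$ further queries, Lemma 1 gives the theorem for $p\ge C\log(m+1)$. □

### D. Proof of Theorem 3

We first bound the movement of the solutions of (4). The estimate is a form of relaxed quasi-orthogonality, as studied in [24] [25]. We give a direct proof for nested convex sets.

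**Lemma 2.** *Under Assumptions 1-3, let $V_0,\dots,V_n$ solve (4) on increasing dictionaries, with $n\ge1$. Put $s_j=\langle\delta(V_j),V_j-V_{j-1}\rangle\ge0$. Then*

$$\sum_{j=1}^n\Big(s_j+\frac\kappa4\|V_j-V_{j-1}\|^2\Big)\le\frac{eL}b\,n^{1-b}.$$

*Proof.* Write $(1-z)^b=1-\sum_{l\ge1}\beta_lz^l$. Here $\beta_l\ge0$, $\beta_1=b$ and $\sum_l\beta_l=1$. The tails $\tau_j=1-\sum_{l\le j}\beta_l$ are the coefficients of $(1-z)^{b-1}$, so

$$\sum_{j=0}^n\tau_j=\prod_{i=1}^n\Big(1+\frac{1-b}i\Big)\le en^{1-b}.$$

Let $x_j=q-V_j$ for $0\le j\le n$, and $x_j=0$ otherwise. Define

$$\Sigma=\sum_j\Big\langle Kx_j,\ x_j-\sum_{l\ge1}\beta_lx_{j-l}\Big\rangle.$$

For $1\le l\le j\le n$, (4) gives $\langle Kx_j,x_j-x_{j-l}\rangle\le0$. For $l=1$ this quantity equals $-s_j$. Hence

$$\Sigma\le eLn^{1-b}-b\sum_js_j.$$

For a lower bound, let $\hat x(t)=\sum_jx_je^{\mathrm ijt}$ for $|t|\le\pi$. By Parseval's identity, $\Sigma$ is the average over $t$ of the real part of a product of two factors.

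The first factor is $\langle K\hat x,\hat x\rangle$. It has modulus at least $\kappa\|\hat x\|^2$ and absolute argument at most $\arccos(\kappa/L)=(1-b)\pi/2$. The second is the conjugate of $(1-e^{\mathrm it})^b$, which has absolute argument $b(\pi-|t|)/2$. The real part of the product is therefore at least

$$\kappa|1-e^{\mathrm it}|^b\sin(b|t|/2)\,\|\hat x\|^2\ge\frac{\kappa b}4|1-e^{\mathrm it}|^2\|\hat x\|^2.$$

Applying Parseval's identity again gives $\Sigma\ge\frac{\kappa b}4\sum_{j=1}^n\|x_j-x_{j-1}\|^2$. The two bounds on $\Sigma$ prove the lemma. □

**Step 1: The Number of Queries.** The multiset in line 2 exists. Indeed, for $m^2$ independent draws from $w$, the expectation of $\Delta_I^2-\|V_I-V\|^2$ is at least $2/m^2-1/m^2$.

Suppose line 2 is executed at $V_{j-1}$. Let $\tilde V$ be the average of $Q_{\theta_i^+}$ over $I$. By (4), (5) and the choice of $I$,

$$\langle\delta(V_{j-1}),\tilde V-V_{j-1}\rangle\ge\tfrac L2\Delta_I^2,\qquad\|\tilde V-V_{j-1}\|\le2\Delta_I.$$

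The point $\tilde V$ lies in the convex hull of the next dictionary. With $d_j=V_j-V_{j-1}$, this gives

$$s_j\ge\langle\delta(V_j),\tilde V-V_{j-1}\rangle\ge\tfrac L2\Delta_I^2-2L\Delta_I\|d_j\|\ge\frac L{4m^2}-4L\|d_j\|^2.$$

If line 2 is executed $n$ times, Lemma 2 yields

$$\frac{nL}{4m^2}\le\frac{16L}\kappa\cdot\frac{eL}b\,n^{1-b}.$$

Thus $n\le(64eLm^2/(\kappa b))^{1/b}$. Each execution makes at most $m^2$ queries, and lines 3-4 make none.

**Step 2: Halving.** Line 3 is possible by rational approximation of $w$.

For line 4 we use Banaszczyk's theorem [26] in the following form. Given a positive semidefinite quadratic form and finitely many vectors of norm at most one, some signed sum of the vectors has form value at most the trace of the form.

By Assumption 2, the form $\|\cdot\|_I^2$ has trace at most $2L^2$. Pair the indices of $I$, and apply the theorem to the differences within the pairs, which have norm at most $2$. The signs define halves $I',I''$ with

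$$\|V_{I'}-V_I\|_I=\|V_{I''}-V_I\|_I\le2\sqrt2L/|I|.$$

**Step 3: The Residual.** Let $I_0$ be the final multiset. If $I\supset I_0$ has size $2^jm$, then $\|\cdot\|_{I_0}\le2^{j/2}\|\cdot\|_I$. Summing the errors from lines 3 and 4 gives

$$\|V_{I_0}-V\|_{I_0}\le\frac{\sqrt2L}{10m}+\frac{2\sqrt2L}m\sum_{j\ge1}2^{-j/2}\le\frac{7L}m.$$

The choice of halves also ensures $\Delta_{I_0}\le\sqrt2/m$.

All selected members have equal scores under $\delta(V)$. The projection $\Pi_\Theta$ is nonexpansive, and subtracting the mean score can only reduce the mean square. Hence (5) and Minkowski's inequality give

$$\mathrm{Res}\le L\Delta_{I_0}+\|V_{I_0}-V\|_{I_0}\le\frac{9L}m.\qquad\square$$
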